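# Strong convergence in arbitrary order: the memory needed by coordinate-free iterations for finite and infinite families of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonexpansive mappings of a Hilbert space with a common fixed point are presented one at a time, without their indices, in an unknown order in which each recurs infinitely often. We study deterministic methods that evaluate the presented mapping once per step and otherwise use only linear combinations and inner products. For finite families we construct such a method that stores three vectors besides the anchor and converges strongly to the nearest common fixed point, for every order and every size of the family. For countable families in infinite dimensions we prove that bounded memory is impossible. If such a method always converges weakly to a solution, even just for projections onto half-spaces, then on some input the number of stored vectors tends to infinity. Conversely, any memory allowance that tends to infinity suffices for strong convergence. The results apply to generalized equilibrium problems, systems of variational inequalities and strict pseudo-contractions.

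**Keywords:** nonexpansive mapping, strict pseudo-contraction, generalized equilibrium problem, unrestricted control, memory lower bound

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection, and $F(T)$ is the fixed point set of $T$. For $\Phi:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem has the solution set
$$EP(\Phi,A)=\{z\in C:\ \Phi(z,y)+\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$
The case $\Phi=0$ is the variational inequality, with solution set $VI(C,A)$. A mapping $T:C\to C$ is a $\kappa$-strict pseudo-contraction, $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\quad\forall x,y\in C.$$
Under the usual hypotheses, each of these three problems is the fixed point problem of a nonexpansive self-mapping of $H$ (see Section 4).

Kangtunyakarn [1] asked for an iteration that solves, simultaneously, finitely many generalized equilibrium problems, finitely many variational inequalities, and the fixed point problems of infinitely many strict pseudo-contractions $T_1,T_2,\dots$. The answer in [1] is
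$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n(a_nS_nx_n+b_nBx_n+c_ny_n).\tag{1.1}$$
Here $y_n$ averages the equilibrium resolvents, $B$ combines the variational inequalities, and the $S$-mapping $S_n$ nests $T_n,\dots,T_1$. Only $u$ and $x_n$ are carried from one step to the next. In exchange, the scheme dictates which mappings are evaluated and in what order.

In asynchronous or streaming computation the order is not ours to choose. Let $\{T_i\}_{i\in\mathcal I}$ be a finite or countably infinite family. An *order* is a sequence $i(1),i(2),\dots$ in which every element of $\mathcal I$ occurs infinitely often, with no bound on the gaps. The classical iteration is
$$x_{n+1}=T_{i(n)}x_n.\tag{1.2}$$
For finitely many linear orthogonal projections, (1.2) converges weakly (Amemiya and Ando [2]). Nonlinear cases were studied by Dye and Reich [3], and norm convergence under regularity assumptions by Bauschke [4]. Paszkiewicz [5] and Kopecká and Müller [6] showed that strong convergence fails in general, already for three subspaces.

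Haugazeau's method [7] and its descendants [8–10] store one half-space summarizing the past. They converge strongly under restrictions on the order, such as bounded gaps, and almost surely under random activation [11]. The shrinking projection method of Takahashi, Takeuchi and Kubota [12] tolerates any order, but it retains a new half-space at every step; see also the cumulative outer approximations in [8].

All these iterations use the presented mapping without looking at its index. We keep this convention, since a method that sees the index can simply wait for the mapping it wants.

**Question.** Can an iteration with bounded memory converge to a common solution in every order?

We answer this for deterministic methods that make one evaluation per step and otherwise use only linear combinations and inner products (Definition 2.4). The finite and infinite families, which (1.1) treats alike, turn out to behave differently. Assume that a common fixed point exists.

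1. For finite families of nonexpansive mappings, three stored vectors besides the anchor $u$ give strong convergence to the common fixed point nearest to $u$. The size of the family need not be known, and no regularity is assumed (Theorem 3.1).
2. For countable families, the same conclusion holds with any prescribed memory allowance that tends to infinity (Theorem 3.2).
3. If $\dim H=\infty$, every method that always converges weakly to a solution for countable families of half-space projections has an input on which its memory tends to infinity (Theorem 3.3).

The third statement concerns all methods of the class at once, however adaptively their parameters are chosen. To our knowledge the first and third statements are new. The second is a short combination of the ideas of [7] and [12], included to show that the third is sharp.

The algorithm of Theorem 3.1 is built from Haugazeau steps. Its new features are a computable threshold that makes waiting safe, and the repeated derivation of the stored half-space from recent evaluations alone. The lower bound borrows two general ideas: invariance under rotations, from oracle complexity [13], and locking sequences, from inductive inference [14]. Known memory lower bounds in convex optimization, such as [15], trade bits against queries in finite dimensions. Ours places no limit on time or on scalar storage.

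## 2 Preliminaries

After a translation we take the anchor to be $u=0$. For $a,y\in H$ put
$$d_{a,y}(x)=\langle a-y,x-y\rangle,\qquad D(a,y)=\{x:d_{a,y}(x)\le0\}.$$
Expanding the square gives
$$\|x-y\|^2\le\|x-a\|^2-\|y-a\|^2\quad\forall x\in D(a,y).\tag{2.1}$$
The next lemma is the Karush–Kuhn–Tucker theorem for affine constraints.

**Lemma 2.1** [16]. *Let $g_1,\dots,g_k$ be continuous affine functions, let $Q=\bigcap_j\{g_j\le0\}$ be nonempty, and let $y=P_Qa$. Then $d_{a,y}=\sum_j\mu_jg_j$ for some $\mu_j\ge0$. In particular $Q\subset D(a,y)$.*

**Lemma 2.2** [16]. *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

An evaluation of a nonexpansive $T$ at $y$ yields the *cut* $\{g\le0\}$, where $g(x)=\|x-Ty\|^2-\|x-y\|^2$ is affine. The cut contains $F(T)$, and
$$\|y-Ty\|\le2\|x-y\|\quad\text{whenever }g(x)\le0.\tag{2.2}$$
For a finite nonexpansive family put $\operatorname{res}(x)=\max_i\|x-T_ix\|$. A number $\Lambda\ge0$ is a *weight* of an affine function $g$ if
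$$g(x)\le\Lambda(1+\|x\|)\operatorname{res}(x)\quad\forall x\in H.$$

**Lemma 2.3.** *The cut function obtained from a member $T$ of the family at $y$ has the weight $2+\|y\|+\|Ty\|$. In Lemma 2.1, if each $g_j$ has the weight $\Lambda_j$, then $d_{a,y}$ has the weight $\sum_j\mu_j\Lambda_j$.*

*Proof.* Since $\|x-Ty\|-\|x-y\|\le\|x-Tx\|$, we have $g(x)\le\operatorname{res}(x)(2\|x\|+\|y\|+\|Ty\|)$. The second assertion follows by addition. □

**Definition 2.4.** A *method* holds a finite list of vectors, initially empty, and a record. Step $n$ consists of the following operations.

1. The method forms a linear combination $y_n$ of the list, called the query. The empty combination is $0$.
2. It receives $T_{i(n)}y_n$, but not $i(n)$. The Gram matrix of the list together with this answer is added to the record.
3. It replaces the list by finitely many linear combinations of the list and the answer. It then names a linear combination $x_n$ of the new list as its iterate.

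All coefficients, and the length of the new list, are arbitrary functions of the record so far. We write $m_n$ for the length and $M_n$ for the span of the list after step $n$. We call $m_n$ the *memory*.

We count $H$ itself as a closed half-space, with projection $I$. A method is *universal* if $\{x_n\}$ converges weakly to a point of $\bigcap_iK_i$ whenever $T_i=P_{K_i}$ for a finite or countable family of closed half-spaces $K_i$ with a common point, and for every order.

The rest of this section prepares the lower bound. Assume $\dim H=\infty$, and fix a method and a unit vector $z$.

**Definition 2.5.** A *letter* is either $H$ or a half-space
$$K=\{x:\langle a,x-z\rangle\le b\}$$
with *normal* $a$, $\|a\|=1$, and *margin* $b>0$. A *word* $q$ is a finite sequence of letters, of length $|q|$. We run the method on the corresponding projections. Let $E(q)$ be the span of the normals in $q$, and put
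$$G(q)=E(q)+\mathbb Rz,\qquad z_q=P_{E(q)}z,\qquad L_j=M_j+\mathbb Rz\quad(0\le j\le|q|),$$
where $M_0=\{0\}$. By induction, all queries, answers and iterates of this run lie in $E(q)$.

A word $q'$ *extends* $q$ if it begins with $q$ and each of its letters is $H$, or occurs in $q$, or has a normal $a$ with
$$\|P_{G(q)}a\|\le\frac1{1+|q|}.\tag{2.3}$$
This relation is transitive. If $q'$ extends $q$, then
$$\|z_{q'}-z_q\|^2=\|z_{q'}\|^2-\|z_q\|^2.\tag{2.4}$$
A *position* is a pair $c=(q,\gamma)$ with $\|z_q\|^2<\gamma\le\frac12$. A position $(q',\gamma')$ *follows* $(q,\gamma)$ if $q'$ extends $q$ and $\gamma'\le\gamma$.

A *path* from $q$ to an extension $q'$ is a sequence $\ell_j$, $|q|\le j\le|q'|$, in the closed unit ball such that
$$\ell_{j+1}-\ell_j\perp L_j\qquad(|q|\le j<|q'|).$$

A path describes a fixed vector as seen from a rotating frame, when the rotations leave the stored vectors and $z$ in place. Constant sequences are paths, paths can be concatenated, and $\langle\ell_j,z\rangle$ is constant along a path.

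For $c=(q,\gamma)$ define
$$\nu_c(v)=\sup\langle v,\ell_{|q'|}\rangle,$$
where the supremum is over all positions $(q',\gamma)$ following $c$ and all paths from $q$ to $q'$ that start at $0$. For $p\ge1$ put
$$\sigma_p(c)=\inf_{\dim V=p}\ \max_{v\in V,\ \|v\|=1}\nu_c(v).$$

**Lemma 2.6.** *The function $\nu_c$ is a seminorm with $\nu_c\le\|\cdot\|$ and $\nu_c(z)=0$. If $c'=(q',\gamma')$ follows $c=(q,\gamma)$, then:*

*(i) $\nu_{c'}\le\nu_c$;*

*(ii) $\nu_c(v)\ge\operatorname{dist}(v,L_j)$ for $|q|\le j\le|q'|$;*

*(iii) $|\langle v,\ell_{|q'|}-\ell_{|q|}\rangle|\le2\nu_c(v)$ for every path from $q$ to $q'$.*

*Proof.* The function $\nu_c$ is the support function of a symmetric subset of the unit ball of $z^\perp$. For (i), precede a path by zeros. For (ii), append the letter $H$ to $q'$, and use a path that equals $0$ up to index $j$ and a fixed unit vector of $L_j^\perp$ afterwards. For (iii), use the path $(\ell_j-\ell_{|q|})/2$. □

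Call the method *forgetful* if there are $p\ge1$, $\varepsilon_0>0$ and a position $c_0$ such that
$$\sigma_p(c)\ge\varepsilon_0\quad\text{for every }c\text{ following }c_0.\tag{2.5}$$

**Lemma 2.7.** *If the method is not forgetful, then $m_n\to\infty$ for some countable family of half-spaces containing $z$ and some order.*

*Proof.* Choose positions $c_p=(q_p,\gamma_p)$ with $\sigma_p(c_p)<1$ such that $c_{p+1}$ follows $(q_pq_pH,\gamma_p)$. In the resulting infinite word every letter recurs infinitely often. Let $j\ge|q_p|$. If $\dim L_j<p$, every $p$-dimensional subspace contains a unit vector orthogonal to $L_j$, so $\sigma_p(c_p)=1$ by Lemma 2.6(ii). Hence $m_j\ge p-1$. □

In the next two lemmas the method is forgetful. We fix the least $p$ for which (2.5) is possible, with corresponding $\varepsilon_0$ and $c_0$. Since $\nu_c(z)=0$, we have $p\ge2$. By minimality, every position is followed by positions at which $\sigma_{p-1}$ is arbitrarily small.

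**Lemma 2.8.** *Let $c$ follow $c_0$ and let $\eta>0$. Then $c$ is followed by a position $c_1=(q_1,\gamma_1)$ with the following property.*

*$(E_\eta)$ Let $(q,\gamma)$ follow $c_1$. Every path from $q_1$ to $q$ whose first vector $a$ satisfies $\|P_{G(q_1)}a\|\le\eta$ can be continued to a word $q'$, with $(q',\gamma)$ following $(q,\gamma)$, so that its last vector has norm at most $3\eta$.*

*Every position following $c_1$ also has this property.*

*Proof.* Put $\varepsilon=\min\{\eta/3,\varepsilon_0/4\}$. Choose $c_1$ following $c$ and a subspace $V$ of dimension $p-1$ such that $\nu_{c_1}\le\varepsilon\|\cdot\|$ on $V$.

Given a path as in $(E_\eta)$, call $\ell$ *reachable* if it is the last vector of a continuation of the kind described there. Suppose that every reachable vector has norm greater than $3\eta$.

A unit vector $v\in V$ lies within $\varepsilon$ of $G(q_1)$ by Lemma 2.6(ii), so $|\langle v,a\rangle|\le\eta+\varepsilon$. By Lemma 2.6(iii), every reachable $\ell$ therefore satisfies
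$$\|P_V\ell\|\le\eta+3\varepsilon\le2\eta,\qquad\|\ell-P_V\ell\|\ge\eta.$$
Let $c'$ follow $c_1$. For a unit vector $e\perp V$, applying (2.5) to $V+\mathbb Re$ gives $\nu_{c'}(e)\ge\varepsilon_0-\varepsilon$. Thus, for every reachable $\ell$,
$$\nu_{c'}(\ell)\ge(\varepsilon_0-\varepsilon)\eta-2\varepsilon\eta>\tau:=\varepsilon_0\eta/5.\tag{2.6}$$

Let $\rho$ be the infimum of the norms of reachable vectors. We first show that $\rho<1$. Let $\ell$ be the last vector of the given path. By (2.6), some path starting at $q$ has an increment, at an index $j$, that is not orthogonal to $\ell$. Then $\ell\notin L_j$. Staying at $\ell$ up to index $j$ and at $P_{L_j}\ell$ afterwards reaches a vector of norm less than $1$.

Now put $t=\min\{\tau,(1-\rho)/2\}$. Choose $\ell$, reachable at a word $q'$, with $\|\ell\|\le\rho+t$ and $\|\ell\|^2<\rho^2+t\tau$. By (2.6) for $c'=(q',\gamma)$, there is a path $\{\xi_j\}$ starting from $0$ at $q'$ whose last vector $\xi$ satisfies $\langle\ell,\xi\rangle>\tau$. The sequence $\ell-t\xi_j$ stays in the unit ball, so $\ell-t\xi$ is reachable. But
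$$\|\ell-t\xi\|^2<\|\ell\|^2-2t\tau+t^2<\rho^2,$$
a contradiction.

For the last assertion, precede a path by a constant one. □

**Lemma 2.9.** *There are $s\in(0,1)$ and a position $c$ following $c_0$ such that $\nu_{(q,\gamma)}(z_q)>s$ for every $(q,\gamma)$ following $c$.*

*Proof.* Suppose not. Then every position following $c_0$ is followed by positions $(q,\gamma)$ with $\nu_{(q,\gamma)}(z_q)$ arbitrarily small. Take $c_1=(q_1,\gamma_1)$ following $c_0$ with property $(E_{1/6})$. Choose $\delta_k\in(0,\frac12]$ with
$$\sum_k\delta_k=\infty,\qquad\|z_{q_1}\|^2+2\sum_k\delta_k^2<\gamma_1.$$
Starting from $0$ at $q_1$, we build a path in stages. Each stage begins at a word $q$ with a last vector $\ell$, $\|\ell\|\le\frac12$. We show that stage $k$ can increase $\langle\ell,z_q\rangle$ by at least $\delta_k/25$ while increasing $\|z_q\|^2$ by at most $2\delta_k^2$. This is absurd, since $\langle\ell,z_q\rangle\le1$.

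Write $\delta=\delta_k$ and $r=z-z_q$, so that $\frac12\le\|r\|^2\le1$. Take orthonormal $f,f'$ orthogonal to $G(q)+\mathbb R\ell$, and put $e=f+\delta r$. Append two letters whose normals are proportional to $f'$ and $f'+\beta e$, with $\beta>0$ small enough for (2.3). The new word $q'$ has $E(q')=E(q)\oplus\mathbb Rf'\oplus\mathbb Re$, an orthogonal sum. Hence
$$z_{q'}=z_q+\lambda e,\qquad\lambda=\frac{\delta\|r\|^2}{1+\delta^2\|r\|^2}\ge\frac\delta3,\qquad\|\lambda e\|\le\delta.$$
At the first new letter move the path to $\ell'=\ell+f/2$, and keep it there. Then
$$\langle\ell',z_{q'}\rangle-\langle\ell,z_q\rangle=\lambda\left(\tfrac12+\delta\langle\ell,r\rangle\right)\ge\delta/12.$$

Put $\varepsilon=\delta/100$. The position $(q',\|z_{q'}\|^2+\varepsilon^2)$ follows $c_1$. It is followed by some $(q'',\gamma'')$ with $\nu_{(q'',\gamma'')}(z_{q''})\le\varepsilon$. Keep the path constant up to $q''$. By (2.4), the inner product changes by at most $\varepsilon$.

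Finally, apply $(E_{1/6})$ at $(q'',\gamma'')$ to bring the norm of the last vector down to at most $\frac12$. By Lemma 2.6(iii) and (2.4), the inner product changes by at most $3\varepsilon$. The net gain is at least $\delta/12-4\varepsilon\ge\delta/25$, and $\|z_q\|^2$ has grown by at most $\delta^2+\varepsilon^2\le2\delta^2$. □

The next lemma uses universality only for finite families.

**Lemma 2.10.** *Let the method be universal. Given a word $q$, a vector $h$ with $\|h\|\le1$, and $\varepsilon>0$, there is a strictly longer extension $q'$ that ends with the letter $H$, has $z_{q'}=z_q$, and whose last iterate $x$ and last query $y$ satisfy*
$$\|x-z_q\|<\varepsilon,\qquad\langle h,y-z_q\rangle<\varepsilon.$$

*Proof.* Let $\{e_j\}$ be an orthonormal basis of $E(q)$, and let $f\perp G(q)$ be a unit vector. Put $\beta=1/(1+|q|)$ and $E'=E(q)+\mathbb Rf$. Then $P_{E'}z=z_q$. Consider the letters
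$$\{x:\langle\pm f,x-z\rangle\le b\},\qquad\{x:\langle\pm f\pm\beta e_j,x-z\rangle\le b\},$$
with all choices of signs. Their unit normals satisfy (2.3). For small $b>0$, every point of $E'$ lying in all of them is within $\varepsilon/2$ of $z_q$.

Let $\pi$ consist of $q$, these letters, and two copies of $H$ at the end. Run the method on $q\pi\pi\cdots$. The run stays in the finite-dimensional space $E'$. By universality its iterates converge in norm to some $x^*$ with $\|x^*-z_q\|\le\varepsilon/2$.

It remains to show that $\langle h,y-z_q\rangle<\varepsilon$ at the last letter of infinitely many copies of $\pi$. Suppose that this fails from some copy on. Take a unit vector $f'\perp E'+\mathbb Rh$, and replace the last letter of those copies by
$$K'=\{x:\langle h+f',x-z_q\rangle\ge\varepsilon\}.$$
The corresponding queries lie in $K'$, so the run does not change. Every half-space of the new sequence still recurs, and all of them contain $z_q+\varepsilon f'$. Universality gives $x^*\in K'$, that is, $\langle h,x^*-z_q\rangle\ge\varepsilon$. This is a contradiction. □

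## 3 Main results

We begin with the algorithm for finite families. It stores vectors $v,w,y$, a counter $k$, and weights of $d_{0,v}$, $d_{0,w}$ and $d_{a,y}$, where $a$ is a multiple of $w$. The weights are updated by Lemma 2.3, and the zero function has weight $0$. The iterate is always the next query. Each projection below is onto at most three half-spaces and is computed from inner products, so this is a method in the sense of Definition 2.4.

**Algorithm.** Query $0$ until a nonzero answer arrives, and let $w$ be the projection of $0$ onto the resulting cut. Then carry out *epochs* $k=1,2,\dots$. At the start of epoch $k$ put $\eta=\eta_k=1/(k+2)$ and $v=w$. The epoch repeats the following *round* until a round is successful.

(a) With $\Lambda$ the weight of $d_{0,w}$, put
$$a=(1-\eta)w,\qquad y=a,\qquad\rho=\min\left\{\eta,\ \frac{\eta^2\|w\|^2}{\Lambda(1+\|w\|)}\right\}.$$

(b) While $\|y-a\|<(1-\eta)\eta\|w\|$, query $y$. If the answer satisfies $\|y-Ty\|<\rho$, change nothing. Otherwise replace $y$ by the projection $y^+$ of $a$ onto the intersection of $D(a,y)$ with the new cut.

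(c) Put $e=(y-a)/\|y-a\|$. The round is *successful* if $\langle e,w\rangle\ge(1-2\eta)\|w\|$. In either case replace $w$ by
$$w^+=P_{D(0,v)\cap D(0,w)\cap D(a,y)}\,0.$$

**Theorem 3.1.** *Let $T_1,\dots,T_N:H\to H$ be nonexpansive with $\mathfrak F=\bigcap_iF(T_i)\ne\emptyset$. For every order, the iterates of the Algorithm converge strongly to $P_{\mathfrak F}0$. The Algorithm does not depend on $N$, and $m_n\le3$.*

*Proof.* If no nonzero answer arrives at the start, then $0\in\mathfrak F$ and there is nothing to prove. Otherwise put $R=\|P_{\mathfrak F}0\|$. The proof has five steps.

**Step 1. Invariants.** By induction and Lemma 2.1, all half-spaces that occur contain $\mathfrak F$. So all projections exist. By (2.1), $\|w\|$ is positive, nondecreasing and at most $R$. Also $\Lambda>0$, because $d_{0,w}(0)>0$. Each round starts with $D(a,a)=H$. Hence, within a round, $D(a,y)$ contains every common fixed point of the mappings presented in that round.

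**Step 2. Every round ends.** A query in (b) satisfies $\|y\|\le\|w\|$ and
$$d_{0,w}(y)=\eta\|w\|^2-\langle w,y-a\rangle\ge\eta^2\|w\|^2.$$
By the definition of a weight, $\operatorname{res}(y)\ge\rho$. The point $y$ stays unchanged until an answer is accepted, and every mapping recurs. So an answer is eventually accepted. Then (2.1) and (2.2) give
$$\|y^+-a\|^2\ge\|y-a\|^2+\rho^2/4.$$
Thus loop (b) terminates.

**Step 3. Every epoch ends.** In an unsuccessful round,
$$\langle e,w-a\rangle<(1-2\eta)\eta\|w\|,\qquad\langle e,w^+-a\rangle\ge\|y-a\|\ge(1-\eta)\eta\|w\|.$$
So $\|w^+-w\|\ge\eta^2\|w\|$, and (2.1) gives $\|w^+\|^2\ge(1+\eta^4)\|w\|^2$. Since $\|w\|\le R$, this happens only finitely often in an epoch.

**Step 4. Estimates within an epoch.** Let $v_k$ be the value of $v$ in epoch $k$, and let $J_k$ be the set of indices presented in that epoch. Put
$$\Delta_k=(\|v_{k+1}\|^2-\|v_k\|^2)^{1/2},\qquad\varepsilon_k=3\Delta_k+2\eta_kR.$$
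Both tend to $0$. Every value of $w$ in epoch $k$, including $v_{k+1}$, lies in $D(0,v_k)$ and hence within $\Delta_k$ of $v_k$.

In a round, $\|y-a\|$ is nondecreasing, and its last value is at most $\|w^+-a\|\le2\Delta_k+\eta_kR$. Therefore every value of $y$ satisfies
$$\|y-v_k\|\le\varepsilon_k.\tag{3.1}$$
An ignored answer has $\|y-Ty\|<\eta_k$. An accepted one has $\|y-Ty\|\le2\|y^+-y\|\le4\varepsilon_k$. Since $I-T$ is $2$-Lipschitz,
$$\max_{i\in J_k}\|v_k-T_iv_k\|\le\eta_k+6\varepsilon_k\to0.\tag{3.2}$$

Write $F_J=\bigcap_{i\in J}F(T_i)$. At the end of the successful round, $F_{J_k}\subset D(a,y)$ by Step 1. So every $x\in F_{J_k}$ satisfies
$$\|x\|\ge\langle e,x\rangle\ge\langle e,a\rangle\ge(1-3\eta_k)\|v_k\|.\tag{3.3}$$

**Step 5. Convergence.** Put $R_0=\lim_k\|v_k\|$. Fix a set $J$ that equals $J_k$ for infinitely many $k$, and consider that subsequence of $\{v_k\}$. By (3.2) and Lemma 2.2, its weak cluster points lie in $F_J$. They have norm at most $R_0$, whereas (3.3) gives $\operatorname{dist}(0,F_J)\ge R_0$. Hence the only weak cluster point is $P_{F_J}0$, and its norm is $R_0$. The subsequence therefore converges strongly to $P_{F_J}0$.

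There are only finitely many sets $J$, so the distance from $v_k$ to a fixed finite set tends to $0$. Since $\|v_{k+1}-v_k\|\to0$, the whole sequence converges to one point $v^*$. Every index belongs to infinitely many $J_k$, so (3.2) gives $v^*\in\mathfrak F$. As $\|v^*\|\le R$, we have $v^*=P_{\mathfrak F}0$. By (3.1), the queries converge to the same point. □

**Theorem 3.2.** *Let $\{\bar m_n\}$ be positive integers tending to infinity. There is a method with $m_n\le\bar m_n$ whose iterates converge strongly to $P_{\mathfrak F}0$ for every countable family of nonexpansive self-mappings of $H$ with common fixed point set $\mathfrak F\ne\emptyset$, and for every order.*

*Proof.* Choose an infinite set $\mathcal A\subset\mathbb N$ with $1+|\mathcal A\cap[1,n]|\le\bar m_n$ for all $n$. Start with $y_1=0$. Let $x_n=y_{n+1}$ be the projection of $0$ onto the intersection of the cut obtained at $y_n$ with
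$$D(0,y_n)\cap\bigcap_{j\in\mathcal A,\ j\le n}D(0,y_j).$$
Only $y_{n+1}$ and these $y_j$ need to be stored. By induction all the half-spaces contain $\mathfrak F$. So $\|y_n\|$ is nondecreasing and at most $\|P_{\mathfrak F}0\|$. For $j\in\mathcal A$ and $n\ge j$, (2.1) gives
$$\|y_n-y_j\|^2\le\|y_n\|^2-\|y_j\|^2.$$
Hence $\{y_n\}$ is a Cauchy sequence. By (2.2), $y_n-T_{i(n)}y_n\to0$. The limit thus belongs to $\mathfrak F$, and the norm bound identifies it as $P_{\mathfrak F}0$. □

**Theorem 3.3.** *Let $\dim H=\infty$. For every universal method there are a countable family of closed half-spaces with a common point and an order for which $m_n\to\infty$.*

*Proof.* By Lemma 2.7, it suffices to show that a forgetful method is not universal. Suppose that a method is both. We construct an infinite word and a rotated copy of it that the method cannot distinguish from the original. In the copy, every half-space will recur and the iterates will oscillate.

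**Step 1. Steering a path.** Take $s$ and $c$ from Lemma 2.9, and put $\eta=s/20$. By Lemma 2.8, some $c_1=(q_1,\gamma_1)$ following $c$ has property $(E_\eta)$. After appending letters $H$ and lowering $\gamma_1$, we may assume
$$\frac1{1+|q_1|}\le\eta,\qquad\gamma_1-\|z_{q_1}\|^2\le\eta^2.$$
From now on every word $q$ is such that $(q,\gamma_1)$ follows $c_1$.

Consider a path from $q_1$ to $q$ whose first vector $a$ satisfies $\|P_{G(q_1)}a\|\le\eta$. We claim that it can be continued to a word $q'$ so that its last vector $\ell$ satisfies
$$\langle\ell,z_{q'}\rangle\le-s/4.\tag{3.4}$$
Indeed, $(E_\eta)$ leads to a word $\bar q$ and a vector $\bar\ell$ with $\|\bar\ell\|\le3\eta$. Lemma 2.9 provides a path $\{\xi_j\}$ from $\bar q$ to some $q'$ that starts at $0$ and ends at a vector $\xi$ with $\langle\xi,z_{\bar q}\rangle>s$. Continue with $\bar\ell-\xi_j/2$. Since $\|z_{q'}-z_{\bar q}\|\le\eta$ by (2.4),
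$$\langle\bar\ell-\xi/2,z_{q'}\rangle\le3\eta-s/2+\eta/2\le-s/4.$$

**Step 2. The rotated copy.** Together with a word $K_1K_2\cdots$, we shall construct orthogonal operators $U_j$ on $H$ such that
$$U_j=I\quad(j\le|q_1|),\qquad U_{j+1}=U_j\ \text{ on }L_j.\tag{3.5}$$
In particular $U_jz=z$. For every unit vector $h$, the sequence $\{U_j^*h\}$ is a path.

Fix $\theta\in(0,1)$ smaller than all margins in $q_1$. Define linear isometries $W_j:H\to H\oplus H$ by
$$W_jx=\big(\sqrt{1-\theta}\,x,\ \sqrt\theta\,U_jx\big).$$
The vector $\tilde z=W_jz$ does not depend on $j$. If $K_j$ has normal $a_j$ and margin $b_j$, put
$$\tilde K_j=\{x\in H\oplus H:\langle W_ja_j,x-\tilde z\rangle\le b_j\}.$$
If $K_j=H$, let $\tilde K_j$ be the whole space. Then $\tilde z\in\tilde K_j$ and $P_{\tilde K_j}W_j=W_jP_{K_j}$.

Run the method on $\tilde K_1\tilde K_2\cdots$. Because $W_{j+1}=W_j$ on $M_j$, induction shows that this run has the same record as the original one. At step $j$ its query, list and iterate are the images under $W_j$ of the original ones. Since $H\oplus H$ is isometric to $H$, the method is universal there too.

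**Step 3. Realizing a path by rotations.** Suppose that $U_1,\dots,U_n$ have been chosen for a word $q$ of length $n$. Let $h$ be a unit vector, and let $\{\ell_j\}$ be a path from $q$ to $q'$ with $\ell_n=U_n^*h$. We extend the operators to $n'=|q'|$ so that (3.5) holds and
$$\langle h,U_{n'}x\rangle=\langle\ell_{n'},x\rangle\quad\forall x\in G(q').\tag{3.6}$$
Take a unit vector $f$ orthogonal to $G(q')$ and to all the $\ell_j$, and put
$$\hat\ell_j=\ell_j+\sqrt{1-\|\ell_j\|^2}\,f.$$
This is a path of unit vectors with $\hat\ell_n=\ell_n$. Let $R_j$ be the reflection in the hyperplane $(\hat\ell_{j+1}-\hat\ell_j)^\perp$, or the identity if the two vectors coincide. It fixes $L_j$ and exchanges $\hat\ell_j$ with $\hat\ell_{j+1}$. With $U_{j+1}=U_jR_j$ we obtain $U_j^*h=\hat\ell_j$, which gives (3.6).

**Step 4. Presenting an old half-space again.** Let the current word $q$ have length $n$. Let $i\le n$ with $K_i\ne H$, and put $h=U_ia_i$. We show that the construction can be continued up to a time $n'$ at which $K_{n'}=H$ and the rotated query lies in $\tilde K_i$.

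First we find an extension $q'$ and a path from $q$ to $q'$, starting at $U_n^*h$, whose last vector $\ell$ satisfies
$$\theta\langle\ell,z_{q'}-z\rangle<b_i.\tag{3.7}$$
If $K_i$ occurs in $q_1$, take $q'=q$. Then the left side is at most $\theta<b_i$.

Otherwise $i>|q_1|$, and $\|P_{G(q_1)}a_i\|\le\eta$ by (2.3). The sequence equal to $a_i$ for $|q_1|\le j\le i$ and to $U_j^*h$ for $i\le j\le n$ is a path from $q_1$ to $q$. Continue it as in Step 1. Since $\langle\ell,z\rangle=\langle a_i,z\rangle\ge-\eta$, (3.4) gives $\langle\ell,z_{q'}-z\rangle\le-s/4+\eta<0$. So (3.7) holds in this case too.

Put $h'=(1-\theta)a_i+\theta\ell$, so $\|h'\|\le1$. As $a_i\perp z_{q'}-z$, (3.7) says that $\langle h',z_{q'}-z\rangle<b_i$. By Lemma 2.10 there is an extension, of length $n'$ and ending with $H$, whose last query $y$ satisfies $\langle h',y-z\rangle<b_i$. Keep the path constant along this extension and apply Step 3. Then
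$$\langle W_ia_i,W_{n'}y-\tilde z\rangle=(1-\theta)\langle a_i,y-z\rangle+\theta\langle h,U_{n'}(y-z)\rangle=\langle h',y-z\rangle<b_i.$$
Thus $W_{n'}y\in\tilde K_i$. In the rotated sequence we may therefore present $\tilde K_i$ at time $n'$ instead of the whole space. The answer is the same, so the run does not change.

**Step 5. Oscillation.** Fix a unit vector $h_0\perp G(q_1)$, and let $h$ be $h_0$ or $-h_0$. At any stage, Step 1 applies to the path $\{U_j^*h\}$ and yields $q'$ and $\ell$ satisfying (3.4). By Lemma 2.10 we can extend further, to a length $n'$, so that $K_{n'}=H$ and $\|x_{n'}-z_{q'}\|<s/8$. Keep the path constant and apply Step 3. The rotated iterate then satisfies
$$\langle(0,h),W_{n'}x_{n'}\rangle=\sqrt\theta\,\langle\ell,x_{n'}\rangle\le-\sqrt\theta\,s/8.\tag{3.8}$$

Starting from $q_1$, for $k=1,2,\dots$ carry out this operation for $h_0$ and for $-h_0$. Then carry out Step 4 for each $i\le k$ with $K_i\ne H$.

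The resulting rotated sequence consists of countably many half-spaces containing $\tilde z$. Each proper half-space recurs infinitely often by Step 4, and the whole space recurs by the present step. By (3.8), the inner products of the iterates with $(0,h_0)$ are infinitely often at most $-\sqrt\theta s/8$ and infinitely often at least $\sqrt\theta s/8$. The iterates do not converge weakly, which contradicts universality. □

**Corollary 3.4.** *Let $\dim H=\infty$ and let $\{\bar m_n\}$ be positive integers. A universal method with $m_n\le\bar m_n$ on all inputs exists if and only if $\bar m_n\to\infty$.*

**Remark 3.5.** Theorem 3.3 also holds for methods that make finitely many evaluations of the presented mapping per step, provided universality requires all evaluation points to converge weakly to the limit of the iterates. In Lemma 2.10, all queries at a sufficiently late letter $H$ are then within $\varepsilon$ of $z_q$, and the rest of the proof is unchanged. We make no claim about randomized methods or methods that use a fixed basis of $H$. We also do not claim that the number three in Theorem 3.1 is minimal.

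## 4 Applications

Let $\Phi:C\times C\to\mathbb R$ satisfy the standard conditions:

- $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$;
- $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- $\Phi(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$ there is a unique $J_r^\Phi x\in C$ with
$$\Phi(J_r^\Phi x,y)+\tfrac1r\langle y-J_r^\Phi x,\,J_r^\Phi x-x\rangle\ge0\quad\forall y\in C,$$
and $J_r^\Phi$ is firmly nonexpansive [17].

Let $A:C\to H$ be $\alpha$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. Let $0<r\le2\alpha$, and let $T:C\to C$ be a $\kappa$-strict pseudo-contraction. Expanding squares shows that $I-rA$ and $\kappa I+(1-\kappa)T$ are nonexpansive. Hence
$$J_r^\Phi(I-rA)P_C,\qquad P_C(I-rA)P_C,\qquad(\kappa I+(1-\kappa)T)P_C\tag{4.1}$$
are nonexpansive self-mappings of $H$ with values in $C$. Their fixed point sets are $EP(\Phi,A)$, $VI(C,A)$ and $F(T)$, respectively.

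**Theorem 4.1.** *Consider any finite or countable collection of problems of these three kinds, with common solution set $\mathfrak F\ne\emptyset$. Let $u\in H$. Suppose that each problem is presented through its mapping (4.1), without its index, in an arbitrary order.*

*(i) If the collection is finite, the Algorithm, with the origin moved to $u$, converges strongly to $P_{\mathfrak F}u$ and stores three vectors besides $u$.*

*(ii) In general, strong convergence to $P_{\mathfrak F}u$ is attained within any positive memory allowance that tends to infinity.*

*(iii) If $\dim H=\infty$, no method of Definition 2.4 with bounded memory converges weakly to a point of $\mathfrak F$ for all such collections and orders.*

*Proof.* Apply Theorems 3.1 and 3.2 to the mappings (4.1). For (iii), take $C=H$ and note that projections onto half-spaces are $0$-strict pseudo-contractions. Then use Theorem 3.3. □

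**Theorem 4.2.** *Let $\dim H=\infty$, and start each scheme below with all initial vectors equal to $u=0$. Allow its parameters to be any deterministic functions of the inner products of the stored vectors and answers observed so far. For each scheme there are a countable family of half-space projections with a common fixed point and an order for which the iterates do not converge weakly to a common fixed point.*

*(i) The anchored inertial iteration*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nT_{i(n)}\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

*(ii) Haugazeau's method, which is the scheme in the proof of Theorem 3.2 with $\mathcal A=\emptyset$.*

*(iii) The shrinking projection method, if at each of infinitely many prescribed times it discards all but a fixed number of its half-spaces.*

*Proof.* Each scheme is a method of Definition 2.4 with $\liminf_nm_n<\infty$ on every input. By Theorem 3.3, it is not universal. □

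Thus, within the class of Definition 2.4, no choice of coefficients allows the $S$-mapping in (1.1) to be replaced by whichever member of the infinite family arrives next. For finitely many problems, Theorem 4.1(i) removes all control over the order at the cost of three stored vectors.
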